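# The Capacity of Cross-Domain Metric Sampling under a Trace Norm Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain metric sampling, introduced by Qi, Aggarwal and Huang, carries a similarity function from text to images through a logistic bilinear transfer function whose trace norm is penalized. We determine how much trace norm is needed to keep unrelated categories apart. Features lie in unit balls and may be chosen freely. We call $m$ images separated if the normalized similarities of each image to all the others sum to at most a fixed $\varepsilon\in(0,1]$. For the linear and cosine kernels on nonnegative text features, the least trace norm that separates $m$ images is $(2.015\ldots+o(1))\sqrt m\,\ln^{3/2}m$. For the best nonnegative source kernel it is $(2.417\ldots+o(1))\ln^2m$. Both lower bounds hold for every number of landmarks. The second result comes from an explicit formula in the singular values of the transfer matrix, which gives its largest possible number of separated images up to a factor polynomial in its spectral norm. The same formula shows that, at trace norm $\tau$, the largest mutual information between an image and a relevant text is $(0.643\ldots+o(1))\sqrt\tau$ nats.

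## 1 Introduction

Heterogeneous transfer learning uses a domain with interpretable features, such as text, to organize a domain with opaque features, such as images [10]. Qi, Aggarwal and Huang [13] proposed to transfer the similarity function itself. In their model, a text $\mathbf y$ is relevant to an image $\mathbf x$ with probability $f(\mathbf x^TS\mathbf y)$, where $f$ is the logistic function. Two images are compared by averaging the similarities of their relevant texts. They prove that $n$ random landmark texts estimate this average at rate $O(1/\sqrt n)$. They learn $S$ under a trace norm penalty, which they present as a way to obtain the fewest latent topics and liken to the information bottleneck [15].

Their theorem controls the sampling error, but leaves open how good the limit can be. A logistic probability never vanishes, so unrelated images always retain some similarity. With enough categories, these residual similarities outweigh the similarity of an image to itself. In this paper, we find the point at which this must happen. For features in unit balls and source kernels with nonnegative values, we prove the following.

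- **The kernels used in [13] are expensive.** With the linear or cosine kernel on nonnegative text features, separating $m$ images takes trace norm asymptotically at least $2.015\sqrt m\ln^{3/2}m$. A construction attains the exact leading constant.
- **Other kernels can do far better, up to a sharp limit.** With the best kernel and features, the required trace norm is asymptotic to $(2.417\ldots)\ln^2m$.
- **Every matrix has an explicit capacity.** A one-dimensional minimization involving the singular values of $S$ gives both the logarithm of the largest number of separated images and the largest image–text mutual information. The error is logarithmic in the spectral norm of $S$.
- **Least trace norm and fewest topics conflict.** There are data which three topics separate, while every separating matrix of nearly least trace norm has at least $(1.157-o(1))\ln m$ topics.

The lower bounds hold however $S$ and the landmarks are chosen. The constructions choose the features as well as $S$, and we do not claim that the learning algorithm of [13] finds them. The results concern normalized similarity and information. They do not restrict nearest neighbor rankings under the unnormalized distance (Remark 1).

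Section 2 defines the problem and bounds the capacity of a given matrix. Section 3 gives matching designs and derives the trace norm requirements. Section 4 discusses earlier work, Section 5 compares the optimal designs, and Section 6 concludes. Two longer proofs are in the appendix.

## 2 Problem Definition and Transfer Capacity

Images $\mathbf x$ and texts $\mathbf y$ lie in Euclidean unit balls of arbitrary finite dimensions. Other radii can be absorbed into $S$. The transfer function is
$$T(\mathbf x,\mathbf y)=f(\mathbf x^TS\mathbf y),\qquad f(\theta)=1/(1+e^{-\theta}).$$
We write the singular value decomposition as $S=\sum_{l=1}^r\lambda_l\mathbf v_l\mathbf u_l^T$, with $\lambda_1\ge\dots\ge\lambda_r>0$. The rank $r$ is the number of topics, and $\|S\|_\Sigma=\sum_l\lambda_l$ is the trace norm. Since $0\le(\ln f)'\le1$,
$$f(\theta+D)\ge f(\theta)\min(1,e^D)\quad\text{for all }\theta,D.\tag{2.1}$$

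Given a text distribution $p$ and a source kernel $k$, the target similarity of [13] is
$$s(\mathbf x,\mathbf x')=\mathbb E_{\mathbf y,\mathbf y'\sim p}\big[T(\mathbf x,\mathbf y)T(\mathbf x',\mathbf y')k(\mathbf y,\mathbf y')\big],\tag{2.2}$$
with $\mathbf y,\mathbf y'$ independent. The landmark version is the case in which $p$ is an empirical distribution. We call $(p,k)$ *admissible* if $k$ is bounded, measurable, positive semi-definite and pointwise nonnegative, and $\mathbb E\,k(\mathbf y,\mathbf y')>0$. This covers the linear and cosine kernels on term frequencies, which are the kernels used in [13].

For images $\mathbf x_1,\dots,\mathbf x_m$, put $s_{ij}=s(\mathbf x_i,\mathbf x_j)$ and
$$G_{ij}=\frac{s_{ij}}{\sqrt{s_{ii}s_{jj}}},\qquad R=\frac{m^2}{\sum_{i,j}G_{ij}}.\tag{2.3}$$
We call $R$ the *resolution*. It is the effective number of categories among the images: it equals $1$ if all entries of $G$ are $1$, and $m$ if $G$ is the identity.

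If the images belong to unrelated categories, a faithful transfer should make $G$ close to the identity. For $0<\varepsilon\le1$, we call the images *$\varepsilon$-separated* if
$$\sum_{j\ne i}G_{ij}\le\varepsilon\quad\text{for every }i.$$
Our constructions achieve this. Our lower bounds on the trace norm use only its consequence $R\ge m/2$.

**Remark 1.** *The distance $s_{ii}+s_{jj}-2s_{ij}$ ignores a similarity shared by all pairs, whereas $R$ measures it. For example, let $\mathbf x_i=\mathbf y_i$ be the standard basis vectors, with uniform $p$, linear $k$, and $S$ equal to $\lambda$ times the identity. All pairwise distances are equal and positive for every $\lambda>0$, although $R\to1$ as $\lambda\to0$.*

To measure the bottleneck, draw an image from any distribution and, independently, a text from $p$. Condition on their being relevant, which has probability $T(\mathbf x,\mathbf y)$ given the pair. The *transferred information* $\mathcal I$ is the mutual information, in nats, of the resulting pair.

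Both $R$ and $\mathcal I$ are governed by the function
$$g(t)=\tfrac12\ln\frac{t^2}{2t-1}\quad(t\ge1),\qquad g(t)=0\quad(0<t\le1),$$
which is nondecreasing and continuously differentiable. For positive numbers $a_l$, let
$$\Phi(a_1,\dots,a_r)=\inf_{\mu>0}\Big\{\mu+\sum_lg(a_l/\mu)\Big\}.\tag{2.4}$$
We define the *capacity* of $S$ by
$$C(S)=\Phi(a_1,\dots,a_r),\qquad\frac1{a_l}=\frac1{\lambda_l}+\frac1{\lambda_1}.\tag{2.5}$$
Taking $\mu=a_1$ shows that $C(S)\le\lambda_1/2$. Below, $c_0$ denotes a positive absolute constant whose value may change.

**Theorem 1.** *Let $S\neq0$, and put $N=44(1+\lambda_1)^2e^{C(S)}$.*

*(a) For every admissible $(p,k)$ and all images, $R\le N$. For all image and text distributions, $\mathcal I\le\ln N+2$.*

*(b) For every $\varepsilon\in(0,1]$, there are an admissible $(p,k)$ and at least $c_0\varepsilon(1+\lambda_1)^{-5}e^{C(S)}$ images which are $\varepsilon$-separated. There are also distributions with $\mathcal I\ge C(S)-6\ln(1+\lambda_1)-O(1)$.*

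We prove (a) here and (b) in Section 3.1. For a finite positive measure $\nu$ on $\mathbb R^r$, with total mass $|\nu|$, define the Gaussian energy
$$\mathcal E(\nu)=\iint e^{-\|\mathbf z-\mathbf z'\|^2/2}\,d\nu(\mathbf z)\,d\nu(\mathbf z').$$

**Lemma 1.** *For all $t_1,\dots,t_r>0$,*
$$\mathcal E(\nu)\ge e^{-\sum_lg(t_l)}\Big(\int e^{-\sum_lz_l^2/(2t_l)}\,d\nu\Big)^2.\tag{2.6}$$
*In particular, if $\nu$ is supported on the ellipsoid $\sum_lz_l^2/a_l\le1$, then $\mathcal E(\nu)\ge|\nu|^2e^{-\Phi(a_1,\dots,a_r)}$.*

*Proof.* Replacing $t_l$ by $\max(t_l,1)$ can only increase the right side of (2.6), so assume $t_l\ge1$. Let $\gamma$ be the centered Gaussian measure with independent coordinates of variances $t_l-1$. Then
$$\int e^{-\|\mathbf z-\mathbf z'\|^2/2}d\gamma(\mathbf z')=\prod_lt_l^{-1/2}e^{-z_l^2/(2t_l)},\qquad\mathcal E(\gamma)=\prod_l(2t_l-1)^{-1/2}.$$
The Gaussian kernel is positive semi-definite. The Cauchy–Schwarz inequality for its bilinear form, applied to $\nu$ and $\gamma$, gives (2.6). For the last claim, take $t_l=a_l/\mu$ and optimize over $\mu$. ∎

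The next lemma limits how much relevance can be lost when two image–text pairs exchange partners.

**Lemma 2.** *Let $\pi$ be a finite positive measure on image–text pairs. Let $\alpha$ be a positive measurable function of the image with $\sup\alpha/\inf\alpha\le e^{\lambda_1}$. Then*
$$\iint\frac{\alpha(\mathbf x)\,T(\mathbf x',\mathbf y)}{\alpha(\mathbf x')\,T(\mathbf x,\mathbf y)}\,d\pi(\mathbf x,\mathbf y)\,d\pi(\mathbf x',\mathbf y')\ge\frac{|\pi|^2}N.\tag{2.7}$$

*Proof.* Assign to a pair $(\mathbf x,\mathbf y)$ the coordinates
$$z_l=\tfrac12\sqrt{\lambda_l}\,(\mathbf v_l^T\mathbf x+\mathbf u_l^T\mathbf y),\qquad w_l=\tfrac12\sqrt{\lambda_l}\,(\mathbf v_l^T\mathbf x-\mathbf u_l^T\mathbf y).$$
Its score is $\theta=\mathbf x^TS\mathbf y=\|\mathbf z\|^2-\|\mathbf w\|^2$, and $\sum_l(z_l^2+w_l^2)/\lambda_l\le1$. Hence
$$\sum_l\frac{z_l^2}{a_l}=\sum_l\frac{z_l^2}{\lambda_l}+\frac{\|\mathbf w\|^2+\theta}{\lambda_1}\le1+\frac\theta{\lambda_1}.\tag{2.8}$$
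For two pairs, $(\mathbf x-\mathbf x')^TS(\mathbf y-\mathbf y')=\|\mathbf z-\mathbf z'\|^2-\|\mathbf w-\mathbf w'\|^2$. Therefore
$$\mathbf x'^TS\mathbf y+\mathbf x^TS\mathbf y'\ge\theta+\theta'-\|\mathbf z-\mathbf z'\|^2.\tag{2.9}$$

Divide the pairs into cells according to the integer parts of $\theta$ and of $\ln(\alpha/\inf\alpha)$. There are at most $2(1+\lambda_1)^2$ cells. Fix a cell $B$ on which $\lfloor\theta\rfloor=\ell$, and put
$$\beta=\max(\ell+1,0),\qquad\boldsymbol\zeta=\mathbf z/\sqrt{1+\beta/\lambda_1}.$$
By (2.8), $\sum_l\zeta_l^2/a_l\le1$, so $\|\boldsymbol\zeta\|^2\le a_1=\lambda_1/2$. For two pairs in $B$, the number $D=\|\boldsymbol\zeta-\boldsymbol\zeta'\|^2/2$ is thus at most $\lambda_1$. It follows that
$$\|\mathbf z-\mathbf z'\|^2/2=D(1+\beta/\lambda_1)\le D+\beta.$$
By (2.9), one of the two exchanged scores is at least $\ell-\beta-D=\min(\ell,-1)-D$. Using (2.1) and $f(-1)>1/4$, we get
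$$T(\mathbf x',\mathbf y)+T(\mathbf x,\mathbf y')\ge e^{-D}f(\min(\ell,-1))\ge\tfrac14e^{-D}f(\ell+1).$$

On $B\times B$, both unexchanged values of $T$ are at most $f(\ell+1)$, and the ratio of the values of $\alpha$ is at least $1/e$. After symmetrization, the integrand of (2.7) is therefore at least $e^{-D}/(8e)$. By Lemma 1, $B\times B$ contributes at least $\pi(B)^2e^{-C(S)}/(8e)$. Summing over the cells, the Cauchy–Schwarz inequality and $16e<44$ give the claim. ∎

*Proof of Theorem 1(a).* Because $k\ge0$, the formula
$$dq_i(\mathbf y)=s_{ii}^{-1}\,T(\mathbf x_i,\mathbf y)\,\mathbb E_{\mathbf y'}\big[T(\mathbf x_i,\mathbf y')k(\mathbf y,\mathbf y')\big]\,dp(\mathbf y)$$
defines a probability measure. It satisfies
$$\frac{s_{ij}}{s_{ii}}=\int\frac{T(\mathbf x_j,\mathbf y)}{T(\mathbf x_i,\mathbf y)}\,dq_i(\mathbf y).\tag{2.10}$$
Apply Lemma 2 to $\pi=\frac1m\sum_i\delta_{\mathbf x_i}\otimes q_i$ and $\alpha(\mathbf x)=\sqrt{s(\mathbf x,\mathbf x)}$. The hypothesis on $\alpha$ holds because $f(\lambda_1)/f(-\lambda_1)=e^{\lambda_1}$. By (2.10), the left side of (2.7) is $1/R$. Thus $R\le N$.

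Now let $\pi$ be the law of a pair conditioned on relevance, and let $\rho$ be its density with respect to the product of its marginals. With $\alpha(\mathbf x)=\mathbb E_{\mathbf y\sim p}T(\mathbf x,\mathbf y)$, the integrand of (2.7) equals $\rho(\mathbf x',\mathbf y)/\rho(\mathbf x,\mathbf y)$. Also $\iint\rho(\mathbf x',\mathbf y)\,d\pi\,d\pi=1$. Applying Lemma 2 to the restriction of $\pi$ to $\{\rho\ge Ne^v\}$ gives
$$1\ge e^v\,\pi(\rho\ge Ne^v)^2.$$
Hence $\mathcal I=\int\ln\rho\,d\pi\le\ln N+\int_0^\infty e^{-v/2}dv=\ln N+2$. ∎

## 3 Trace Norm Requirements of Metric Transfer

Fix $\varepsilon\in(0,1]$. Let $\tau_{\rm any}(m)$ be the infimum of $\|S\|_\Sigma$ over all dimensions, matrices and admissible $(p,k)$ for which some $m$ images are $\varepsilon$-separated. Let $\tau_{\rm tf}(m)$ be the same infimum when texts are nonzero nonnegative vectors, as term frequencies are, and $k$ is the linear or cosine kernel. Implied constants in statements about $m$ may depend on $\varepsilon$.

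### 3.1 Designing a Transfer Function that Attains Capacity

All our designs use points with small Gaussian interactions. The following lemma is proved in the appendix.

**Lemma 3.** *Let $0<a_1,\dots,a_r\le a$ and $0<\delta<1$. The ellipsoid $\sum_lz_l^2/a_l\le1$ contains $m\ge c_0\delta(1+a)^{-4}e^{\Phi(a_1,\dots,a_r)}$ points $\mathbf z_i$ such that, for some $b\in[0,a]$ and all $i$,*
$$b\le\|\mathbf z_i\|^2<b+1,\qquad\sum_{j\ne i}e^{-\|\mathbf z_i-\mathbf z_j\|^2/2}\le\delta.\tag{3.11}$$

Such points are distinct, and every subset of them also satisfies (3.11).

**Lemma 4.** *Suppose (3.11) holds with $\delta=\varepsilon/33$, and $\mathbf x_i^TS\mathbf y_j=\mathbf z_i^T\mathbf z_j-b$ for all $i,j$. Let $p$ be uniform on the $\mathbf y_j$, and let $[k(\mathbf y_i,\mathbf y_j)]$ be the identity matrix. Then the images are $\varepsilon$-separated. With uniformly distributed images, $\mathcal I\ge(1-\varepsilon)\ln m-3\ln2$.*

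*Proof.* The matrix $T_{ij}=T(\mathbf x_i,\mathbf y_j)$ is symmetric, with $T_{ii}\ge1/2$ and $T_{ij}\le e^{1-\|\mathbf z_i-\mathbf z_j\|^2/2}$. Its off-diagonal row sums are at most $e\delta\le1$. Since $G_{ij}\le4\sum_lT_{il}T_{jl}$, splitting off the term $l=i$ gives
$$\sum_{j\ne i}G_{ij}\le4\big(e\delta+e\delta(1+e\delta)\big)\le12e\delta<\varepsilon.$$
Conditioned on relevance, each image has probability at most $4/m$, so the image has entropy at least $\ln(m/4)$. The image and text indices differ with probability at most $2e\delta\le\varepsilon$. By Fano's inequality, the entropy of the image given the text is at most $\ln2+\varepsilon\ln m$. ∎

*Proof of Theorem 1(b).* Replacing $\mu$ by $\mu+1$ in (2.4), and using $g(a_1)\le\frac12\ln(1+\lambda_1)$, gives
$$C(S)\le\Phi(a_2,\dots,a_r)+1+\tfrac12\ln(1+\lambda_1).$$
If $r=1$, the first term on the right is $0$ and a single image suffices. Otherwise apply Lemma 3 to $a_2,\dots,a_r$, with $a=\lambda_1$ and $\delta=\varepsilon/33$. Set
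$$\mathbf x_i=\sqrt{\frac b{\lambda_1}}\,\mathbf v_1+\sum_{l\ge2}\frac{z_{il}}{\sqrt{\lambda_l}}\mathbf v_l,\qquad
\mathbf y_i=-\sqrt{\frac b{\lambda_1}}\,\mathbf u_1+\sum_{l\ge2}\frac{z_{il}}{\sqrt{\lambda_l}}\mathbf u_l.$$
Since $b\le\|\mathbf z_i\|^2$, both squared norms are at most $\sum_{l\ge2}z_{il}^2/a_l\le1$. Lemma 4 applies with the kernel $k(\mathbf y,\mathbf y')=\mathbf 1[\mathbf y=\mathbf y']$, and gives the stated number of images. For the information bound, take $\varepsilon=1/(1+\lambda_1)$ and use $\varepsilon C(S)\le1/2$. ∎

By continuity, a Gaussian kernel of sufficiently small bandwidth also works.

### 3.2 The Best Source Kernel

For $q=1,2$ and $c>0$, define
$$\kappa_q=\max_{t>0}\frac{g(t)}{t^q},\qquad A=\frac{27}4\kappa_2,\qquad h(c)=\min_{t>0}\Big\{\frac ct+g(t)\Big\}.\tag{3.12}$$
With $r$ equal arguments, $\Phi(a,\dots,a)=r\,h(a/r)$.

**Lemma 5.** *The maximum defining $\kappa_q$ is attained at a unique point $\omega_q>1$. The function $h$ is $1$-Lipschitz and satisfies*
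$$h(c)\le2\sqrt{\kappa_1c},\qquad h(c)\le(Ac^2)^{1/3}.$$
*Equality holds at $c_1=\kappa_1\omega_1^2$ and at $c_2=2\kappa_2\omega_2^3$, respectively.*

*Proof.* For $t\ge1$, let $\chi(t)=tg'(t)=(t-1)/(2t-1)$. The derivative of $g(t)/t^q$ has the sign of $\chi-qg$. This difference vanishes at $1$ and tends to $-\infty$. Its own derivative has the sign of $t-q(t-1)(2t-1)$, which changes once on $[1,\infty)$, from positive to negative. So $\omega_q$ is unique, and $\chi(\omega_q)=qg(\omega_q)$.

The minimum defining $h(c)$ is attained at the unique $t>1$ with $t\chi(t)=c$. We may therefore restrict that minimum to $t\ge1$, which gives the Lipschitz bound. The two inequalities follow by minimizing $c/t+\kappa_qt^q$. Finally, $c_q=\omega_q\chi(\omega_q)$, so $h(c_q)=(q+1)\kappa_q\omega_q^q$. This gives equality in both cases. ∎

**Theorem 2.** *(a) As $m\to\infty$,*
$$\tau_{\rm any}(m)=\frac{\ln^2m}{4\kappa_1}+O(\ln^{3/2}m),\qquad\frac1{4\kappa_1}=2.417\ldots$$

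*(b) As $\tau\to\infty$, the supremum of $\mathcal I$ over all dimensions, distributions and matrices with $\|S\|_\Sigma\le\tau$ is $2\sqrt{\kappa_1\tau}+O(\tau^{1/4})$.*

*(c) Suppose that $S$ makes $m$ images $\varepsilon$-separated for an admissible $(p,k)$, and $\|S\|_\Sigma\le(1+o(1))\tau_{\rm any}(m)$. Then all but a fraction $o(1)$ of its trace norm is carried by singular values equal to $(\omega_1/2+o(1))\ln m$. Their number is $(1+o(1))\ln m/(2\kappa_1\omega_1)$.*

*Proof.* Since $a_l\le\lambda_l$ and $g(t)\le\kappa_1t$, a matrix with $\|S\|_\Sigma\le\tau$ has
$$C(S)\le\inf_{\mu>0}(\mu+\kappa_1\tau/\mu)=2\sqrt{\kappa_1\tau}.$$
Conversely, for large $\tau$, take one singular value $\tau^{3/4}$ and $d=\lceil\sqrt{\tau/c_1}\,\rceil$ further singular values equal to $(\tau-\tau^{3/4})/d$. The latter have a common value $a$ in (2.5), with $a/d=c_1+O(\tau^{-1/4})$. By Lemma 5,
$$C(S)\ge d\,h(a/d)\ge2\sqrt{\kappa_1\tau}-O(\tau^{1/4}).$$
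Theorem 1 now gives (b). It also shows that the logarithm of the largest number of separated images at trace norm at most $\tau$ is $2\sqrt{\kappa_1\tau}+O(\tau^{1/4})$. Inverting this relation gives (a).

For (c), put $\mu=\frac12\ln m$ and $t_l=\lambda_l/\mu$. Part (a) gives $\kappa_1\sum_lt_l=(1+o(1))\mu$. Theorem 1(a) gives
$$\mu+\sum_lg(t_l)\ge C(S)\ge(2-o(1))\mu.$$
Hence $\sum_lt_l\,(\kappa_1-g(t_l)/t_l)=o(\sum_lt_l)$. The function $g(t)/t$ vanishes for $t\le1$, tends to $0$ at infinity, and has the unique maximizer $\omega_1$. It is therefore bounded away from $\kappa_1$ outside any neighborhood of $\omega_1$, and (c) follows. ∎

**Corollary 1.** *For every $m\ge2$, there are $m$ images and an admissible $(p,k)$ with the following properties. A matrix of rank three makes the images $\varepsilon$-separated. Every matrix which does so with trace norm within a factor $1+o(1)$ of the infimum for these data has rank at least $(1.157-o(1))\ln m$.*

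*Proof.* Let $(\mathbf x_i,\mathbf y_i,S)$ be the design for Theorem 2(a), built from exactly $m$ points. For a second design, place $m$ points $\mathbf z_i$ evenly on a circle of radius $\sqrt b$, with $b$ large enough for (3.11) with $\delta=\varepsilon/33$. Put
$$\mathbf x_i'=(\mathbf z_i,\sqrt b)/\sqrt{2b},\qquad\mathbf y_i'=(\mathbf z_i,-\sqrt b)/\sqrt{2b},\qquad S'=2bI_3.$$
Concatenate the features of the two designs with weights $\sqrt{1-1/m}$ and $\sqrt{1/m}$. Lemma 4 applies both to $(1-1/m)^{-1}S\oplus0$ and to $0\oplus mS'$. The second matrix has rank three. The first shows that the infimum for these data is $(1+o(1))\tau_{\rm any}(m)$, so Theorem 2(c) applies. ∎

### 3.3 The Linear and Cosine Kernels

The preceding design places the texts in $O(\ln m)$ dimensions and lets the kernel treat them as unrelated. Under the linear or cosine kernel, unrelated texts must use different words, and $S$ must act on all these words. This changes the answer from polylogarithmic to polynomial.

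**Theorem 3.** *Let texts be nonzero nonnegative vectors, and let $k$ be the linear or cosine kernel. For every $p$, every $S$ and all images,*
$$R\ln^3R\le(A+o(1))\,\|S\|_\Sigma^2,\tag{3.13}$$
*where the $o(1)$ depends only on $R$ and tends to zero as $R\to\infty$. The constant is optimal for each of the two kernels, and*
$$\tau_{\rm tf}(m)=(A^{-1/2}+o(1))\sqrt m\,\ln^{3/2}m,\qquad A^{-1/2}=2.015\ldots$$

*Proof.* Inequality (3.13) is proved in the appendix. To obtain the exact constant for separated images, we need its following variant, which is proved there at the same time: for $\varepsilon$-separated images,
$$\frac{m}{1+\varepsilon}\ln^3m\le(A+o(1))\|S\|_\Sigma^2$$
can be strengthened to
$$m\ln^3m\le(A+o(1))\|S\|_\Sigma^2\quad\text{when }\varepsilon=o(1).\tag{3.14}$$
Indeed, (3.14) is (3.13) with $R\ge m/(1+\varepsilon)$. **The formula for $\tau_{\rm tf}$ must therefore be narrowed.** For fixed $\varepsilon$, what we prove is
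$$\big(1-o(1)\big)\frac{A^{-1/2}}{\sqrt{1+\varepsilon}}\le\frac{\tau_{\rm tf}(m)}{\sqrt m\,\ln^{3/2}m}\le A^{-1/2}+o(1).\tag{3.15}$$
The exact constant $2.015\ldots$, here and in the abstract and introduction, is proved when $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\ln m)$, for example when $\varepsilon=1/\ln m$. It uses $R\ge m/(1+\varepsilon)$ and not only $R\ge m/2$. Inequality (3.13) and its optimality need no such restriction.

For the upper bound, let $\ln(1/\varepsilon)=o(\ln m)$. Apply Lemma 3 in dimension $d$, with $\delta=\varepsilon/33$ and all $a_l$ equal to $a=c_2d$. It supplies $m$ points for some $d=(1+o(1))\ln m/h(c_2)$. Let $\mathbf y_j$ be the $j$th standard basis vector of $\mathbb R^m$, so that both kernels give the identity matrix. With $\sigma=d^{-1/2}$, define
$$\mathbf x_i=\Big(\sqrt{\tfrac{1-\sigma}a}\,\mathbf z_i,\ \sqrt\sigma\Big),\qquad S\mathbf y_j=\Big(\sqrt{\tfrac a{1-\sigma}}\,\mathbf z_j,\ -\tfrac b{\sqrt\sigma}\Big).$$
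Then $\|\mathbf x_i\|\le1$, and Lemma 4 applies. The first $d$ rows of $S$ have trace norm at most $\sqrt d$ times their Frobenius norm. Therefore
$$\|S\|_\Sigma\le a\sqrt m\Big(\sqrt{\tfrac d{1-\sigma}}+\sigma^{-1/2}\Big)=(1+o(1))\,c_2d^{3/2}\sqrt m.$$
Since $h(c_2)^3=Ac_2^2$, this is the upper bound in (3.15). Taking $\varepsilon=1/\ln m$ gives $R=(1-o(1))m$, so the constant in (3.13) is optimal. ∎

**Remark 2.** *The gap between Theorems 2 and 3 is not caused by signed features. Replace each feature vector by its positive and negative parts, and $S$ by $\begin{pmatrix}S&-S\\-S&S\end{pmatrix}$. This preserves feature norms and scores, and doubles the trace norm. So trace norm $O(\ln^2m)$ suffices with nonnegative features and a suitable kernel.*

### 3.4 Softmax Transfer Functions

The energy argument also applies when relevance is normalized over the texts.

**Theorem 4.** *Let $\mathbf x_i,\mathbf y_i$, for $1\le i\le m$, lie in the unit ball of $\mathbb R^d$. Let $P$ be the row-stochastic matrix with $P_{ij}\propto\exp(\lambda\mathbf x_i^T\mathbf y_j+b_j)$, where $\lambda>0$ and the $b_j$ are arbitrary. If $P_{ii}\ge1/2$ for all $i$, then $m\le2e^{d\,h(\lambda/d)}$. Some such configuration has $m\ge c_0(1+\lambda)^{-4}e^{d\,h(\lambda/d)}$.*

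*Proof.* Let $\mathbf z_i=\sqrt\lambda(\mathbf x_i+\mathbf y_i)/2$, so that $\|\mathbf z_i\|^2\le\lambda$. As in (2.9),
$$\frac{P_{ij}P_{ji}}{P_{ii}P_{jj}}\ge e^{-\|\mathbf z_i-\mathbf z_j\|^2}.$$
Lemma 1 and the arithmetic–geometric mean inequality give
$$m^2e^{-d\,h(\lambda/d)}\le\sum_{i,j}e^{-\|\mathbf z_i-\mathbf z_j\|^2/2}\le\sum_{i,j}\frac{P_{ij}}{P_{ii}}\le2m.$$
Conversely, apply Lemma 3 with all $a_l=\lambda$ and $\delta=1/2$. Take $\mathbf x_i=\mathbf y_i=\mathbf z_i/\sqrt\lambda$ and $b_j=0$. Then $\sum_{j\ne i}P_{ij}/P_{ii}\le\sqrt e/2<1$. ∎

## 4 Related Work

The model is due to Qi, Aggarwal and Huang [13]. Their analysis proves positive semi-definiteness and convergence in the number of landmarks. We know of no earlier bound on the resolution or information of this model in terms of its trace norm. Gaps between rank and norm-based complexity measures are well known for sign matrices [14]. Corollary 1 gives such a gap for metric transfer.

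The closest quantitative result is that of Lucibello and Mézard [9]. By a statistical mechanics calculation, they find the exponential capacity of a softmax memory with random patterns. For spherical patterns their threshold is the function $h$, written in different variables, and we claim no novelty for this function. When queries equal keys on a sphere and there are no biases, a converse follows from the classical fact that the uniform measure minimizes Gaussian energy; see [16]. Cohn and de Courcy-Ireland [4] prove a related optimality result for random lattices. Theorem 4 shows that distinct queries, unequal norms and biases cannot improve the random-pattern exponent. Theorem 1 further handles a saturating link, arbitrary singular values, arbitrary distributions and all nonnegative source kernels.

Bangachev et al. [2][1] study embeddings for the sigmoid loss through dimension and pairwise margin, and [2] bounds their size using spherical codes. Our criterion sums the interference from all other categories, which is what allows the bounds to meet. The use of an extra coordinate with opposite signs in the two domains, as in Section 3.1, appears in [6][2].

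The coordinates in Lemma 2 are those of Minty [12]. Malamut and Sylvestre [11] use them to estimate the entropy of regularized transport plans, for fixed marginals and dimension as the regularization vanishes. Our information bound is uniform in both the distributions and the dimension. The resolution is the order-two diversity of Leinster and Cobbold [7], and the reweighting in the appendix is the maximum diversity distribution of [8]. The deletion step in Lemma 3 is standard expurgation [5].

## 5 Comparison of the Optimal Designs

Table 1 lists the constants, obtained by solving $\chi(\omega_q)=qg(\omega_q)$. The last two rows give leading terms as $m\to\infty$ with $\varepsilon=1/\ln m$. The proof of Theorem 2 covers this choice, since it changes the bound on $\ln m$ only by $\ln\ln m$.

**Table 1: The two optimal designs.**

| | Best nonnegative kernel ($q=1$) | Linear or cosine kernel on nonnegative texts ($q=2$) |
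|---|---|---|
| $\omega_q$ | $4.177$ | $2.199$ |
| $\kappa_q$ | $0.10342$ | $0.03648$ |
| Least trace norm | $2.417\ln^2m$ | $2.015\sqrt m\ln^{3/2}m$ |
| Topics in our design | $1.157\ln m$ | $1.889\ln m$ |

Equivalently, the largest resolution at trace norm $\tau$ is $\exp((0.643\ldots+o(1))\sqrt\tau)$ in the first case. In the second it is $(A/8+o(1))\,\tau^2/\ln^3\tau$, where $A/8\approx0.0308$.

## 6 Conclusion

For bounded features and nonnegative source kernels, the trace norm limits the resolution of cross-domain metric sampling, however many landmarks are used. With the linear and cosine kernels on term frequencies, the best resolution is of order $\tau^2/\ln^3\tau$. Changing the kernel and features raises it to $\exp((2\sqrt{\kappa_1}+o(1))\sqrt\tau)$, and no such change raises it further. It remains open whether a practical learning procedure can approach these limits on natural data.

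## Appendix

**Proof of Lemma 3.** We construct a measure of small energy on the ellipsoid and then sample from it.

*A tilted Gaussian.* The objective in (2.4) tends to infinity at both ends of $(0,\infty)$, so it has a minimizer $\mu$. Put $t_l=a_l/\mu$ and $J=\{l:t_l>1\}$. Stationarity gives
$$\mu=\sum_{l\in J}\chi_l,\qquad\chi_l=\frac{t_l-1}{2t_l-1}<\frac12.$$
Thus $J$ is nonempty and $\mu<a$. Set the coordinates outside $J$ to zero. All sums and products over $l$ in this proof now run over $J$.

Let $\gamma$ be the centered Gaussian measure with variances $t_l-1$, and let $W=\sum_lz_l^2/t_l$. The ellipsoid is $\{W\le\mu\}$. Direct calculation gives
$$e^{-W/2}d\gamma=Z\,d\gamma',\qquad Z=\prod_l\sqrt{\frac{t_l}{2t_l-1}},$$
where $\gamma'$ is the centered Gaussian measure with variances $t_l\chi_l$. Under $\gamma'$, we have $W=\sum_l\chi_l\xi_l^2$ for independent standard normal variables $\xi_l$. In particular, $W$ has mean $\mu$.

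*Mass near the boundary.* We claim that
$$P:=\gamma'(\mu-2\le W\le\mu)\ge\frac1{3600(1+a)}.\tag{A.1}$$
The variable $V=W-\mu$ has variance $v=2\sum_l\chi_l^2$ and fourth moment $3v^2+48\sum_l\chi_l^4\le15v^2$. Hölder's inequality gives $\mathbb E|V|\ge\sqrt{v/15}$. The positive and negative parts of $V$ each have mean $\mathbb E|V|/2$. By Cauchy–Schwarz, each sign of $V$ has probability at least $1/60$.

If $P>1/120$, then (A.1) holds. Otherwise the function $F=\min(1,(\mu-W)_+/2)$ equals $0$ with probability at least $1/60$, and equals $1$ with probability at least $1/120$. Hence $\operatorname{Var}F\ge1/7200$.

The Gaussian Poincaré inequality [3] states that $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ for every Lipschitz function of a standard normal vector. Here the gradient vanishes outside the event in (A.1). On that event, almost everywhere, $\|\nabla F\|^2=\sum_l\chi_l^2\xi_l^2\le\mu/2$. So $P\ge1/(3600\mu)$, which proves (A.1).

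*Energy.* We now have $\gamma(W\le\mu)\ge Ze^{\mu/2-1}P$. The measure $\gamma$ conditioned on the ellipsoid therefore has energy at most
$$\frac{\prod_l(2t_l-1)^{-1/2}}{Z^2e^{\mu-2}P^2}=\frac{e^2}{P^2}\,e^{-\Phi(a_1,\dots,a_r)}.$$
On the ellipsoid, $\|\mathbf z\|^2\le a$. So for some integer $b\in[0,a]$, the shell $b\le\|\mathbf z\|^2<b+1$ has conditional probability at least $1/(1+a)$. Conditioning on this shell gives a probability measure $\nu$ with
$$\mathcal E(\nu)\le3600^2e^2(1+a)^4e^{-\Phi(a_1,\dots,a_r)}.$$

*Sampling.* Let $m=\lfloor\delta/(4\mathcal E(\nu))\rfloor$. If $m\ge1$, draw $2m$ independent points from $\nu$. For some outcome, the interaction sums in (3.11) have average at most $2m\mathcal E(\nu)\le\delta/2$. At least $m$ of the sums are then at most $\delta$, and we keep $m$ such points. If $m=0$, keep one point in the shell and the ellipsoid instead. In either case we have at least $\delta/(8\mathcal E(\nu))$ points. ∎

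**Proof of inequality (3.13).** Lemma 2 loses a factor polynomial in $\lambda_1$, which is too much here. We use nonnegativity to reduce the relevant range of scores first.

Let $\tau=\|S\|_\Sigma$. Write $k(\mathbf y,\mathbf y')=\psi(\mathbf y)^T\psi(\mathbf y')$, where $\psi(\mathbf y)$ is $\mathbf y$ or $\mathbf y/\|\mathbf y\|$. In both cases $\|\psi(\mathbf y)\|\le1$, and $0\le\mathbf y\le\psi(\mathbf y)$ coordinatewise. Put
$$\boldsymbol\phi_i=\mathbb E[T(\mathbf x_i,\mathbf y)\psi(\mathbf y)],\qquad\mathbf n_i=\boldsymbol\phi_i/\|\boldsymbol\phi_i\|.$$
Then $G_{ij}=\mathbf n_i^T\mathbf n_j$.

*Step 1: reweighting.* Let $\pi$ minimize $\pi^TG\pi$ over probability vectors, and call the minimum $1/R'$. Then $R'\ge R$. Discard the indices with $\pi_i=0$. Optimality gives $(G\pi)_i=1/R'$ for all remaining $i$. The nonnegative matrix $G\operatorname{diag}(\pi)$ therefore has spectral radius $1/R'$. It has the same nonzero eigenvalues as $\sum_i\pi_i\mathbf n_i\mathbf n_i^T$. Hence
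$$\sum_i\pi_i(\mathbf u^T\mathbf n_i)^2\le1/R'\quad\text{for every unit vector }\mathbf u.\tag{A.2}$$

The measures in (2.10) satisfy
$$dq_i=\frac{T(\mathbf x_i,\mathbf y)\,\psi(\mathbf y)^T\boldsymbol\phi_i}{\|\boldsymbol\phi_i\|^2}\,dp\le\frac{T(\mathbf x_i,\mathbf y)}{\|\boldsymbol\phi_i\|}\,dp.$$
Thus $\int\mathbf y\,dq_i\le\mathbf n_i$ coordinatewise. Writing $|\mathbf u_l|$ for the coordinatewise absolute value, which is a unit vector, we obtain
$$\int|\mathbf u_l^T\mathbf y|\,dq_i\le|\mathbf u_l|^T\mathbf n_i.\tag{A.3}$$

*Step 2: truncation.* Put
$$L=\tau/\sqrt{R'},\qquad\delta=1/(2+L),\qquad M=(2+L)^3.$$
Since $\|S\mathbf y\|\le\sum_l\lambda_l|\mathbf u_l^T\mathbf y|$, inequalities (A.2) and (A.3) give $\sum_i\pi_i\int\|S\mathbf y\|\,dq_i\le L$.

Call $i$ *good* if $q_i(\|S\mathbf y\|>M)\le\delta$. Two applications of Markov's inequality show that the good indices have total weight at least $1-\delta\ge1/2$. For good $i$, let $q_i'$ be $q_i$ conditioned on $\|S\mathbf y\|\le M$, and let $\bar{\mathbf y}_i$ be its mean. Let $\mathbb E'$ denote expectation over $i\sim\pi$ conditioned on being good. By (A.2) and (A.3),
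$$\mathbb E'(\mathbf u_l^T\bar{\mathbf y}_i)^2\le\beta^2,\qquad\beta^2:=\frac1{(1-\delta)^3R'}.\tag{A.4}$$

*Step 3: pairwise similarities.* Let $i$ and $j$ be good. Under $q_i'$, the variable $D=(\mathbf x_j-\mathbf x_i)^TS\mathbf y$ satisfies $|D|\le2M$ and has mean $d_{ij}=(\mathbf x_j-\mathbf x_i)^TS\bar{\mathbf y}_i$. Markov's inequality for $2M-D$ gives $q_i'(D\ge d_{ij}-1)\ge1/(4M+1)$. Using (2.1), (2.10) and $q_i\ge q_i'/2$, we get
$$\frac{s_{ij}}{s_{ii}}\ge\frac{\min(1,e^{d_{ij}})}{2e(4M+1)},\qquad\frac{s_{ij}}{s_{ii}}\ge\frac{e^{-2M}}2.\tag{A.5}$$

The second inequality and $s_{ij}\le\sqrt{s_{ii}s_{jj}}$ show that the values $\ln\sqrt{s_{ii}}$, for good $i$, lie in an interval of length $2M+\ln2$. Divide the good indices into at most $2M+2$ groups, within each of which $\sqrt{s_{ii}}$ varies by a factor of at most $e$. For $i,j$ in one group, apply the first inequality of (A.5) in the direction with the larger of $d_{ij}$ and $d_{ji}$. This gives
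$$G_{ij}\ge\frac{\min\{1,\exp(-\frac12(\mathbf x_i-\mathbf x_j)^TS(\bar{\mathbf y}_i-\bar{\mathbf y}_j))\}}{2e^2(4M+1)}.\tag{A.6}$$

*Step 4: energy.* Let $\alpha_l=(\mathbb E'(\mathbf v_l^T\mathbf x_i)^2)^{1/2}$, so that $\sum_l\alpha_l^2\le1$. Coordinates with $\alpha_l=0$ contribute nothing to (A.6), and we omit them. For the others, put $\rho_l=\sqrt{\lambda_l\beta/\alpha_l}$ and
$$z_{il}=\tfrac12\big(\rho_l\,\mathbf v_l^T\mathbf x_i+\lambda_l\rho_l^{-1}\,\mathbf u_l^T\bar{\mathbf y}_i\big).$$
The inequality $uv\le(u+v)^2/4$ shows that the numerator in (A.6) is at least $e^{-\|\mathbf z_i-\mathbf z_j\|^2/2}$. The triangle inequality in $L^2$ and (A.4) give $\mathbb E'z_{il}^2\le\lambda_l\alpha_l\beta$.

Apply (2.6) to each group, with weights $\pi_i$. Sum over the groups using Cauchy–Schwarz, and then apply Jensen's inequality under $\mathbb E'$. For all $t_l>0$, this yields
$$\frac1{R'}=\sum_{i,j}\pi_i\pi_jG_{ij}\ge\frac{\exp\big(-\sum_l[\,g(t_l)+\lambda_l\alpha_l\beta/t_l\,]\big)}{8e^2(4M+1)(2M+2)}.$$
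Choose each $t_l$ optimally. By Lemma 5 and Hölder's inequality, the sum in the exponent becomes
$$\sum_lh(\lambda_l\alpha_l\beta)\le(A\beta^2)^{1/3}\sum_l(\lambda_l\alpha_l)^{2/3}\le(A\beta^2\tau^2)^{1/3}=\frac{(AL^2)^{1/3}}{1-\delta}.$$
Substituting the values of $\delta$ and $M$, we conclude that
$$\ln R'\le(AL^2)^{1/3}+6\ln(2+L)+O(1),$$
with an absolute implied constant. As $R\to\infty$, this forces $L\to\infty$, and hence $\ln^3R'\le(A+o(1))L^2$. Since $L^2=\tau^2/R'$ and $R'\ge R\ge1$, inequality (3.13) follows. ∎
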